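# A Direct Proof of the Fourier Policy Gradient Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the Fourier policy gradient theorem of Fellows, Ciosek and Whiteson. The proof adds a little Gaussian noise to the action, evaluates one Gaussian integral, and lets the noise vanish. It uses neither the convolution theorem nor the inversion theorem, and it yields the latter as a special case. The same few lines cover trigonometric, radial basis and polynomial critics, with continuous, deterministic or mixed policies. The smoothing device is classical. The simplification comes from applying it to the policy, so that the critic never has to be inverted.

## 1. Introduction

*Policy gradient* methods improve a policy by differentiating the average value that a critic assigns to its actions (Sutton et al., 2000). Estimating this average from sampled actions adds variance. *Expected policy gradients* (Ciosek & Whiteson, 2020) remove that variance by computing the average exactly.

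Fellows et al. (2018) expressed the exact update through the Fourier transforms of the critic and the policy. Their proof writes the average as a convolution and then quotes the convolution and inversion theorems. For sinusoidal and polynomial critics, which are not integrable, both theorems are needed in versions for distributions.

The same identity appears in option pricing, which supplies the shortest earlier argument that we know: write the critic as the inverse of its transform, then average over actions (Eberlein et al., 2010, Theorem 2.2). This works when the transform is integrable or a finite measure, a condition also used for a pointwise gradient formula by Kaya & Hashemi (2026, Theorem 2.2). Both arguments leave the analytic work to the inversion theorem, which is itself the case of a deterministic policy.

In this paper, we prove the identity directly. Our tool is Gauss–Weierstrass summation, the standard way to prove inversion (Stein & Weiss, 1971, Chapter I; Zhou & Siadat, 2017, Theorem 1.13). Its interpretation as added noise is also classical (Feller, 1971, Section XV.3; see also Chan, 2019, Section 5.8), and we claim no novelty for either. Our observation is that this one computation, carried out on the policy, proves the whole theorem. Nothing needs to be added to it, and no separate argument is needed for each family of critics.

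## 2. Background

We fix a state of a Markov decision process and omit it from the notation. Actions lie in $\mathbb R^n$.

### 2.1 Policy Gradient Methods

A *policy* $\beta=\beta_\theta$ is a probability measure on $\mathbb R^n$, with $\theta$ ranging over an open set. A *critic* $\hat Q$ is a Borel function on $\mathbb R^n$ that does not depend on $\theta$. With $a\sim\beta_\theta$, the inner integral of the policy gradient is

$$\hat I_\theta=\nabla_\theta\,\mathbb E[\hat Q(a)].$$

Let $\mu$ be the mean of the policy, or any chosen point if there is no mean. The *auxiliary policy* $\tilde\beta$ is the law of $\mu-a$. For densities, this says $\tilde\beta(\mu-a)=\beta(a)$.

Fellows et al. leave regularity conditions implicit. We state two, using $U(y)=\mathbb E[\hat Q(a+y)]$, the value of the policy shifted by $y$.

- **(A1)** $\mathbb E|\hat Q(a+z)|<\infty$, where $z\sim\mathcal N(0,I)$ is independent of $a$.
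- **(A2)** $U$ is defined near $0$ and is continuous at $0$.

Section 4.1 verifies these for the critics and policies of the original paper. It also shows that the theorem is false if (A2) is omitted.

### 2.2 Fourier Analysis

The Fourier transform of an integrable function is $\mathcal F(f)(\omega)=\int f(x)e^{-i\omega^\top x}dx$, and likewise for a measure. In particular,

$$\mathcal F(\tilde\beta)(\omega)\,e^{i\omega^\top\mu}=\mathbb E\big[e^{i\omega^\top a}\big].\tag{1}$$

Two standard conventions give the theorem a meaning when its integrals do not converge absolutely. First, $\mathcal F(\hat Q)$ is integrated against an integrable function $\phi$ by the rule

$$\int\mathcal F(\hat Q)\,\phi\;d\omega=\int\hat Q\,\mathcal F(\phi)\;dx,\tag{2}$$

provided the right side converges absolutely. For an integrable critic, (2) is Fubini's theorem. For other critics, such as a cosine, it is the definition of the transform. Second, the inverse transform at a point is

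$$\mathcal F^{-1}(T)(\mu)=\lim_{\sigma\downarrow0}\frac1{(2\pi)^n}\int T(\omega)\,e^{i\omega^\top\mu-\sigma^2|\omega|^2/2}\,d\omega.\tag{3}$$

If $T$ is integrable or a finite measure, this is the ordinary inverse integral, by dominated convergence. Neither convention asserts that $\mathcal F^{-1}$ undoes $\mathcal F$. Appendix A checks that both agree with the usual calculus of distributions.

The only transform that we need to evaluate is that of a Gaussian. If $g_\sigma$ is the density of $\mathcal N(0,\sigma^2I)$, then

$$\frac1{(2\pi)^n}\int e^{-i\omega^\top y-\sigma^2|\omega|^2/2}\,d\omega=g_\sigma(y).\tag{4}$$

Indeed, for $n=\sigma=1$ the left side $h(y)$ satisfies $h'=-yh$, by integration by parts, and $h(0)=(2\pi)^{-1/2}$. Scaling and multiplying over coordinates gives (4).

## 3. Main Result

The idea is that the damping factor in (3) amounts to adding Gaussian noise of size $\sigma$ to the action. The integral in (3) is therefore the exact value of a slightly noisier policy.

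**Theorem 1 (Fourier Policy Gradients).** *Suppose that (A1) and (A2) hold for each $\theta$. Then the inverse transform below exists, and*

$$\mathbb E[\hat Q(a)]=\mathcal F^{-1}\big(\mathcal F(\hat Q)\mathcal F(\tilde\beta)\big)(\mu).\tag{5}$$

*Consequently, whenever either gradient exists, so does the other, and*

$$\hat I_\theta=\nabla_\theta\,\mathcal F^{-1}\big(\mathcal F(\hat Q)\mathcal F(\tilde\beta)\big)(\mu).$$

*Proof.* By (1) and (3), the right side of (5) is the limit as $\sigma\downarrow0$ of $\int\mathcal F(\hat Q)\phi_\sigma\,d\omega$, where

$$\phi_\sigma(\omega)=(2\pi)^{-n}\,\mathbb E\big[e^{i\omega^\top a-\sigma^2|\omega|^2/2}\big],\qquad 0<\sigma<1.$$

Fubini's theorem and (4) give $\mathcal F(\phi_\sigma)(x)=\mathbb E[g_\sigma(x-a)]$. Using (2) and then substituting $x=a+y$, we obtain

$$\int\mathcal F(\hat Q)\,\phi_\sigma\,d\omega=\mathbb E\int\hat Q(x)\,g_\sigma(x-a)\,dx=\int U(y)\,g_\sigma(y)\,dy.\tag{6}$$

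The last two integrals converge absolutely by (A1), since $g_\sigma\le\sigma^{-n}g_1$.

Given $\varepsilon>0$, use (A2) to choose $r>0$ with $|U(y)-U(0)|\le\varepsilon$ for $|y|\le r$. For $|y|>r$, we have $g_\sigma/g_1\le\sigma^{-n}e^{-(\sigma^{-2}-1)r^2/2}\le\varepsilon$ once $\sigma$ is small. Then

$$\Big|\int Ug_\sigma\,dy-U(0)\Big|\le\varepsilon+\varepsilon\int|U-U(0)|\,g_1\,dy,\tag{7}$$

and the last integral is finite by (A1). Hence (6) tends to $U(0)=\mathbb E[\hat Q(a)]$. The two sides of (5) are thus the same function of $\theta$, so they have the same gradient. ∎

The same argument gives the update for the mean, in which $\mu$ varies while $\tilde\beta$ stays fixed. By definition, this update is $\hat I_\mu=\nabla U(0)$.

**Theorem 2 (Fourier Policy Gradients for $\mu$).** *If (A1) holds and $U$ is differentiable at $0$, then*

$$\hat I_\mu=\mathcal F^{-1}\big(\mathcal F(\hat Q)\,i\omega\,\mathcal F(\tilde\beta)\big)(\mu).$$

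*Proof.* Differentiating (4) shows that inserting the factor $i\omega$ replaces $g_\sigma$ by $k_\sigma(y)=\sigma^{-2}y\,g_\sigma(y)$. For $\sigma<1$, the ratio $|k_\sigma|/g_1$ is bounded, so the derivation of (6) gives

$$\int\mathcal F(\hat Q)\,i\omega\,\phi_\sigma\,d\omega=\int Uk_\sigma\,dy=\nabla U(0)+\int Rk_\sigma\,dy.$$

Here $R(y)=U(y)-U(0)-y^\top\nabla U(0)$, and we used $\int k_\sigma\,dy=0$ and $\int k_\sigma y^\top dy=I$.

Given $\varepsilon>0$, choose $r>0$ with $|R(y)|\le\varepsilon|y|$ for $|y|\le r$. For $|y|>r$, we have $|k_\sigma|\le\varepsilon g_1$ once $\sigma$ is small. Hence $|\int Rk_\sigma\,dy|\le\varepsilon n+\varepsilon\int|R|g_1\,dy$, and the remainder tends to zero. ∎

This is the formula that Fellows et al. use in their Section 4.1. The statement of their Theorem 2 has $\nabla\tilde\beta$ in place of $\tilde\beta$, which counts the derivative twice.

Finally, we recover the result that the earlier proofs quote.

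**Corollary 1 (Fourier Inversion).** *If $f$ and $\mathcal F(f)$ are integrable and $f$ is continuous at $x$, then*

$$f(x)=(2\pi)^{-n}\int\mathcal F(f)(\omega)\,e^{i\omega^\top x}\,d\omega.$$

*Proof.* Take $\hat Q=f$ and $\beta=\delta_x$. Condition (A1) holds because $g_1$ is bounded, and (A2) is continuity at $x$. Since $\mu=x$ and $\mathcal F(\tilde\beta)=1$, equation (5) is the claim. ∎

## 4. Applications

We now check that Theorem 1 has the full scope of the original, and compare its proof with the earlier ones.

### 4.1 Admissible Critics and Policies

**Continuous critics.** Suppose that $\hat Q$ is continuous, $|\hat Q(x)|\le C(1+|x|)^m$, and $\mathbb E|a|^m<\infty$. The bound

$$|\hat Q(a+y)|\le C(1+|a|)^m(1+|y|)^m$$

gives (A1), and it gives (A2) by dominated convergence.

The case $m=0$ covers trigonometric and radial basis critics under *every* policy. This includes deterministic policies, mixtures, discrete-continuous hybrids and policies with heavy tails. Larger $m$ covers polynomials and the term $|a|$ in the turntable critic of Fellows et al. Both conditions are preserved by linear combinations, so hybrid critics are covered too.

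**Discontinuous critics.** Suppose that $\hat Q\in L^p$ and the policy has a density in $L^q$, where $1/p+1/q=1$. Hölder's inequality bounds $\mathbb E|\hat Q(a+y)|$ uniformly in $y$, which gives (A1). At least one of $p,q$ is finite, and continuity of translation in that space gives (A2). In particular, any bounded critic may be paired with any policy density.

**The role of the conditions.** In the notation of the original proof, $U(y)=(\hat Q*\tilde\beta)(\mu+y)$. That proof transforms this convolution and then evaluates it at $\mu$, and our conditions correspond to these two steps. Condition (A1) holds whenever $|\hat Q|*\tilde\beta$ is integrable or grows at most polynomially. Condition (A2) is automatic whenever the value is differentiable in the policy mean.

Some condition of the second kind is unavoidable. Let $\hat Q$ be the indicator of $\{0\}\subset\mathbb R$, and let $\beta_\theta=\theta\delta_0+(1-\theta)\mathcal N(0,1)$ for $0<\theta<1$. Then $\hat I_\theta=1$, whereas $\mathcal F(\hat Q)=0$.

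### 4.2 Revisiting the Earlier Proofs

The table lists what each argument takes from Fourier analysis.

| Argument | Results required | Setting |
|---|---|---|
| Convolution (Fellows et al., 2018) | Convolution theorem and inversion theorem | Integrable critics |
| The same, read in distributions | Schwartz's exchange theorem (see Kisyński, 2017) and inversion for tempered distributions | Tempered critics, rapidly decreasing policies |
| Averaging (Eberlein et al., 2010, without exponential damping) | Inversion theorem | Continuous critics whose transform is integrable or a finite measure |
| Theorem 1 | The Gaussian integral (4) | Any pair satisfying (A1) and (A2) |

The earlier arguments are shorter on the page only because they quote these results. The standard proof of inversion consists of (4), an exchange of integrals, and a limit such as (7). Each earlier argument needs inversion and then a further step. The proof of Theorem 1 consists of those three steps alone.

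## 5. Conclusions

The Fourier policy gradient theorem follows from computing the value of a policy perturbed by Gaussian noise and letting the noise vanish. This removes the convolution and inversion theorems from the proof, makes the regularity conditions explicit, and treats all the original families of critics and policies at once.

## Appendix A. Agreement with the Distributional Definitions

The proofs above do not use this appendix. It confirms that (2) and (3) give the right side of (5) its customary value. We call a function *tempered* if it is integrable against $(1+|x|)^{-N}$ for some $N$, and we assume (A1).

**The product.** Let $\hat Q$ be tempered. If the policy has all moments, then $\phi_\sigma$ is a Schwartz function, and (2) is exactly the distributional definition.

For heavier tails, one customarily applies a closed form of $\mathcal F(\hat Q)$ directly to $\phi_\sigma$. Suppose that $\mathbb E|a|^m<\infty$ and that this closed form is

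$$\int\hat Q\,\mathcal F(\phi)\,dx=\sum_{|\alpha|\le m}\int\partial^\alpha\phi\;d\nu_\alpha\qquad\text{for all Schwartz }\phi,\tag{8}$$

where the total variation of each measure $\nu_\alpha$ on balls grows at most polynomially in the radius. Trigonometric and square-integrable critics have this form with $m=0$. So do polynomials, with $m$ equal to the degree.

We claim that (8) also holds for $\phi_\sigma$. It holds for the Schwartz functions

$$\phi_{\sigma,j}(\omega)=(2\pi)^{-n}\,\mathbb E\big[\mathbf 1_{|a|\le j}\,e^{i\omega^\top a-\sigma^2|\omega|^2/2}\big].$$

As $j\to\infty$, their derivatives of order at most $m$ converge pointwise to those of $\phi_\sigma$. These derivatives are bounded by $C(1+|\omega|)^me^{-\sigma^2|\omega|^2/2}$, with $C$ independent of $j$. Also,

$$\mathcal F(\phi_{\sigma,j})(x)=\mathbb E\big[\mathbf 1_{|a|\le j}\,g_\sigma(x-a)\big]$$

increases to $\mathcal F(\phi_\sigma)(x)$, against which $|\hat Q|$ is integrable by (A1). Dominated convergence on both sides of (8) proves the claim.

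**The inverse transform.** Let $T$ be a tempered distribution whose distributional inverse transform is a tempered function $G$, continuous at $\mu$. By definition, $\int G\chi\,dx=\langle T,\mathcal F^{-1}(\chi)\rangle$ for every Schwartz function $\chi$.

Take $\chi=g_\sigma(\cdot-\mu)$. Equation (4), with $1/\sigma$ in place of $\sigma$, gives

$$\mathcal F^{-1}(\chi)(\omega)=(2\pi)^{-n}e^{i\omega^\top\mu-\sigma^2|\omega|^2/2}.$$

The expression under the limit in (3) is therefore $\int G(\mu+y)g_\sigma(y)\,dy$. By estimate (7), applied to $G(\mu+\cdot)$, it tends to $G(\mu)$.
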